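# Generating Uniform Random Trees from Independent Latents via Argmax Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent graph diffusion encodes a graph by one vector per node and trains a Transformer to learn how these vectors depend on each other. We ask whether such dependence is necessary. For uniform random trees it is not, although being a tree is a global constraint. We construct a distribution of 35-dimensional queries and keys such that, if $n$ nodes sample from it independently and each points to its highest-scoring key, the output is a uniform rooted tree up to total variation distance $O(n^{-1/30})$. Hence there is a near-lossless, permutation-equivariant autoencoder for random trees whose latents have fixed dimension and are exactly i.i.d. The choice of decoder is essential. Given i.i.d. latents of any dimension, a decoder that treats node pairs separately produces a typical tree with exponentially small probability, even with $o(n)$ bits of global context. The target distribution matters as well, since argmax decoding of i.i.d. latents almost never produces a full binary tree.

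## 1 Introduction

Siraudin and Morris [17] generate graphs in two stages. Their autoencoder, LG-VAE, assigns a fixed-dimensional latent to every node. Its decoder is modeled on *adjacency-identifying* embeddings [15], for which the neighbors of a node are the maximizers in its row of a bilinear score matrix. A Diffusion Transformer, LG-Flow, then learns the joint distribution of the latents. This second stage takes most of the reported training time.

If the latents were independent, each could be generated from noise on its own, without attention between nodes. This suggests the following question.

> *Can a near-lossless graph autoencoder with this decoder have independent node latents?*

Random trees, one of the benchmarks in [17], are a natural test. Independent nodes cannot agree on a root or check for cycles. Letting every node attach to an earlier one ensures validity, but the obvious rule of this kind gives trees of logarithmic height, whereas a uniform tree has height of order $\sqrt n$. Moreover, a score matrix of bounded rank cannot give every pair of nodes its own random number.

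**Present work.** We answer the question positively for uniform trees and identify two limits of this answer. Specifically, we

1. show that the row-wise argmax of a rank-35 score matrix, computed from i.i.d. latents, is asymptotically a uniform random tree in total variation (Theorem 4.1), which yields the desired autoencoder (Corollary 4.2);
2. show that pairwise decoders fail in every dimension, as does the mean-pooled DeepSet that replaces the argmax in the implementation of [17], when its mean is stored with $o(n)$ bits (Theorem 5.1);
3. show that an exact degree constraint defeats the argmax decoder too (Theorem 5.2).

*For uniform trees, a single hard-attention step can thus supply all of the dependence that the diffusion stage would otherwise have to learn.*

## 2 Related work

**Graph models with independent latents.** The graph VAE of Kipf and Welling [12] decodes each edge from the independent latents of its endpoints. Chanpuriya et al. [8] call such models *node independent* and bound their triangle counts in terms of the overlap between samples. For i.i.d. latents, the edge-statistics theorem [9, 13, 14] implies that these models have exactly $n-1$ edges with probability at most $1/e+o(1)$. Stars attain this value, while our Theorem 5.1 gives an exponential bound for typical trees. Nearest-neighbor decoding of sampled embeddings has been explored empirically [18]. We know of no earlier construction of uniform trees from i.i.d. latents and bilinear scores of bounded rank.

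**Random trees.** We start from the algorithm of Aldous [1] and Broder [5], viewed in continuous time; see [7] for a related Poisson embedding. The closest precedent for our result is the chord representation of Bollobás and Riordan [4], which builds preferential attachment graphs from i.i.d. pairs of real numbers by a successor rule.

**Borrowed techniques.** Selecting an element by minimizing a hash is the idea of min-wise hashing [6]. Linearizing the squared distance to a hyperplane is standard [11], as is expressing order comparisons by inner products in exponential coordinates [16]. We compare a mixture with a product measure by the truncated second-moment method [10].

## 3 Background

**Notations.** Let $[n]=\{1,\dots,n\}$. We identify a rooted tree on $[n]$ with its parent map, in which the root is its own parent. We write $\mathsf U_n$ for the uniform distribution on the $n^{n-1}$ rooted trees and $d_{\rm TV}$ for total variation distance. The notation $\tilde O$ hides powers of $\log n$. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. Throughout, $n$ is sufficiently large and $L=\log^2n$.

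### 3.1 The argmax decoder

A latent is a pair $z_i=(q_i,k_i)\in\mathbb R^d\times\mathbb R^d$. The *argmax decoder* sends $Z=(z_1,\dots,z_n)$ to the map
$$\mathcal D(Z)\colon\ i\longmapsto \operatorname*{arg\,max}_{j\in[n]}\ \langle q_i,k_j\rangle ,$$
and fails if some maximum is not unique. Up to a positive factor, these are the scores $ZW^Q(ZW^K)^\top$ of [17], with $W^Q$ and $W^K$ selecting the two halves of a latent. We read a maximum on the diagonal as the absence of an out-neighbor.

### 3.2 The Aldous–Broder algorithm

Take an infinite sequence of independent uniform elements of $[n]$. Make the first element the root, and let the parent of any other node be the element preceding its first occurrence. The resulting tree has law $\mathsf U_n$ [1, 5].

Number the nodes in order of discovery, and let $J_r\in[r]$ be the parent of node $r+1$. After the $r$-th discovery, the next draw is new with probability $(n-r)/n$. Otherwise, the last draw before the next discovery is uniform on the $r$ known nodes. Hence the $J_r$ are independent, with laws
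$$\pi_r(j)=\frac1n\quad(j<r),\qquad \pi_r(r)=\frac{n-r+1}{n}.\tag{1}$$
Relabeling this tree by an independent uniform permutation gives $\mathsf U_n$.

## 4 Uniform trees from independent latents

We first describe a rule by which nodes choose their parents, and then state that an argmax decoder implements it and that its output is nearly uniform.

### 4.1 Node seeds and costs

Set
$$m=n^{1/7},\qquad w=m/n,\qquad K=n^{4/7}.$$

**Seeds.** Each node $i$ independently draws a *seed* $(t_i,v_i,x_i,y_i,B_i)$. The *time* $t_i$ and the offset $v_i$ are uniform on $[0,1]$, the vectors $x_i,y_i$ are uniform on the unit sphere $S^3\subset\mathbb R^4$, and these four variables are independent. Given them, the bit $B_i$ equals $1$ with probability $t_i/K$. Define the *hash* and the *gap*
$$h_{ij}=\frac4\pi\,|\langle y_i,x_j\rangle|,\qquad \gamma_{ij}=\frac{t_i-t_j}{1-t_j}.$$

**Windows.** Let $\ell_i=\lfloor t_i/w-(1+v_i)/2\rfloor$, so that
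$$w/2\le t_i-\ell_iw<2w.\tag{2}$$
A node $j$ with $t_j<t_i$ is *near* $i$ if $t_j\ge \ell_iw$, and *far* otherwise.

**Costs.** Let $u_{ij}=\gamma_{ij}$ if $B_i=0$, and $u_{ij}=h_{ij}/K$ if $B_i=1$. For $t_j<t_i$, put
$$c_{ij}=\begin{cases}u_{ij}&\text{if $j$ is near $i$},\\ h_{ij}&\text{if $j$ is far.}\end{cases}$$
The *seed tree* is rooted at the earliest node. Every other node $i$ chooses as its parent the earlier node $j$ minimizing $c_{ij}$.

To see the purpose of these choices, consider the $(r+1)$-st node in time. Its gap to its predecessor is distributed as the minimum of $n-r$ uniform variables. If the gap competed with $r$ independent uniform hashes, one for each earlier node, we would obtain (1) exactly. To keep the rank bounded, we use only one of the two costs on each pair. The rare event $B_i=1$ restores the probability that near nodes lose as a result, and the offset $v_i$ smooths the boundary of the window.

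### 4.2 Main result

**Theorem 4.1.** *For every $n$, there is a probability measure $\nu_n$ on $\mathbb R^{35}\times\mathbb R^{35}$ such that, for $Z\sim\nu_n^{\otimes n}$,*
$$d_{\rm TV}\big(\operatorname{Law}(\mathcal D(Z)),\,\mathsf U_n\big)=O(n^{-1/30}).$$

The proof is given in Appendix B.1 and has three parts. We realize the costs by bilinear scores, analyze the rule with independent hashes, and show that the dependent hashes $h_{ij}$ can replace the independent ones.

The theorem can be restated in terms of *sample accuracy*, the probability of exact reconstruction used in [17].

**Corollary 4.2.** *There is a permutation-equivariant stochastic encoder which, on input $T\sim\mathsf U_n$, produces latents $Z$ with law exactly $\nu_n^{\otimes n}$ and satisfies $\Pr[\mathcal D(Z)=T]=1-O(n^{-1/30})$.*

*Proof.* By Theorem 4.1, we can couple $T\sim\mathsf U_n$ and $Z\sim\nu_n^{\otimes n}$ with the stated agreement probability. Apply one independent uniform permutation to both. This preserves the marginals and the agreement probability, and makes the joint law permutation-invariant. The conditional law of $Z$ given $T$ is the encoder. ∎

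Both statements extend to unrooted trees by choosing a uniform root before encoding and forgetting directions after decoding.

## 5 When dependence is necessary

We now examine which features of this setting are needed.

- **Q1** Could a decoder without a row-wise maximum do the same?
- **Q2** Does the argmax decoder handle every distribution on trees?

### 5.1 Q1: Pairwise decoders

A *pairwise decoder* includes each edge $\{i,j\}$ independently with probability $W(z_i,z_j)$. Here $W$ is any symmetric measurable function on any latent space, and both may depend on $n$. A pairwise decoder *with $b$ bits of context* first chooses one of $2^b$ fixed functions $W$, after inspecting all latents. Let $\mathcal S_{n,\Delta}$ be the set of graphs on $[n]$ that have no isolated node and satisfy $\sum_i\deg(i)^2\le\Delta n$.

**Theorem 5.1.** *For every $\Delta\ge1$, there is $c>0$ such that, for all large $n$, every pairwise decoder with $b$ bits of context and i.i.d. latents outputs a member of $\mathcal S_{n,\Delta}$ with probability at most $2^be^{-cn}$. In particular, if $b=o(n)$, any autoencoder with such a decoder and i.i.d. latents has sample accuracy $O(1/n)$ on uniform unrooted trees.*

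The DeepSet specified in [17] sees a score $\langle q_i,k_j\rangle$ and an affine function of its row mean. That mean is $\langle q_i,\bar k\rangle$, where $\bar k$ is the average key. Theorem 5.1 therefore covers this decoder whenever $\bar k$ is stored with $o(n)$ bits. Pooling by the maximum would instead allow the DeepSet to implement $\mathcal D$.

### 5.2 Q2: Exact degree constraints

A rooted tree is *full binary* if every node has zero or two children.

**Theorem 5.2.** *There is $c>0$ such that, for all large $n$, the argmax decoder with i.i.d. latents of any dimension outputs a full binary tree with probability at most $e^{-cn}$.*

Both theorems are proved in Appendix B.2.

## 6 Limitations and possible remedies

Our results are asymptotic and give no useful numerical bound at benchmark sizes. We have not optimized the dimension or the exponent. The measure $\nu_n$ is explicit, but it depends on $n$, and its coordinates can be as large as $\exp(n^6)$. Lemma B.1 shows that floating-point numbers with $O(\log n)$ bits suffice. We do not know whether polynomially bounded fixed-point numbers do. Finally, the encoder of Corollary 4.2 comes from a coupling, and we do not claim that a Laplacian encoder learns it. Training with max-pooling and a node-wise learned prior would be a natural test.

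## 7 Conclusion

Uniform random trees admit near-lossless, fixed-dimensional, independent node latents under argmax decoding. Pairwise decoders do not allow this, and neither do full binary trees under argmax decoding. Whether a latent generative model must learn dependence between nodes is therefore a joint property of the decoder and the data. It remains open to characterize the tree distributions for which independence is possible.

## Appendix A. Additional background

**Concentration.** Besides the inequalities of Chernoff, Hoeffding, McDiarmid, and Pinsker, we use the following.

- **(C1)** [3, Theorem 2.1] Let $M$ be a finite sum of square-integrable martingale differences $\delta_l$, and let $V=\sum_l(\delta_l^2+\mathbb E[\delta_l^2\mid\text{past}])$. For $a,v>0$, we have $\Pr[|M|\ge a,\ V\le v]\le2e^{-a^2/(2v)}$.
- **(C2)** [2] For independent centered $X_l$ and $1\le p\le2$, we have $\mathbb E|\sum_lX_l|^p\le2\sum_l\mathbb E|X_l|^p$.
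- **(C3)** Let $\sigma$ be a uniform permutation of $[f]$, and suppose that $R=\sum_ja_{j,\sigma(j)}$ has mean zero, where all $|a_{jl}|\le a$. Then $\mathbb Ee^{\theta R}\le e^{8\theta^2fa^2}$. This is Azuma's inequality for revealing $\sigma$ one value at a time, since a transposition changes $R$ by at most $4a$.

**The sphere.** Write $h(y,x)=\frac4\pi|\langle y,x\rangle|$. If one argument is a fixed unit vector and the other is uniform on $S^3$, then $h$ has density $\sqrt{1-(\pi s/4)^2}$ on $[0,4/\pi]$. Its distribution function $H$ is concave on $[0,\infty)$, and
$$\min(1,\pi s/4)\le H(s)\le s\quad(s\ge0),\qquad H'(s)\ge1-s\quad(0\le s\le1).\tag{3}$$

For unit vectors $x,x'$ at angle $\theta$, put $\xi(x,x')=\sin^{-2}\theta\ge1$. The projection of a uniform $y\in S^3$ to a plane is uniform on the unit disk. Bounding the area of the intersection of two strips gives
$$\Pr_y[h(y,x)\le s,\ h(y,x')\le s']\le ss'\sqrt{\xi(x,x')}.\tag{4}$$
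For uniform $x'$, the angle has density $\frac2\pi\sin^2\theta$. Thus $\mathbb E\xi=2$, and $\mathbb E\xi^p<\infty$ for $p<3/2$.

**Order statistics.** Sort the times as $t_1<\dots<t_n$. Call $j\le r$ *recent at step $r$* if $t_j>t_r-2w$, and let $a_r$ count these nodes. Except with negligible probability, for all applicable $r$,
$$a_r\le3m,\qquad |nt_r-r|\le L\sqrt r,\qquad t_{r+1}-t_r\le L/n.\tag{5}$$
The first two statements follow from Chernoff bounds for binomial counts and a union bound. For each $r$, the third fails with probability $(1-L/n)^n$.

## Appendix B. Proofs

### B.1 Generating uniform trees

We begin by realizing the seed tree with bilinear scores.

**Lemma B.1.** *There is a map from seeds to $\mathbb R^{35}\times\mathbb R^{35}$ such that, with probability $1-O(1/n)$, the argmax decoder outputs the seed tree. This remains true if every coordinate is perturbed by a relative error of at most $n^{-11}$.*

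*Proof.* For $\sigma\in\{0,1\}$, let $b_\sigma(t)=\lfloor(t/w-\sigma)/2\rfloor$, and put $\sigma_i=\ell_i\bmod2$. By (2), an earlier node $j$ is near $i$ exactly when $b_{\sigma_i}(t_j)=b_{\sigma_i}(t_i)$. For all $i,j$, define
$$I_{ij}=e^{\,n(b_{\sigma_i}(t_j)-b_{\sigma_i}(t_i))},\qquad C_{ij}=h_{ij}^2+I_{ij}(u_{ij}^2-h_{ij}^2)+2e^{\,n^6(t_j-t_i)}.$$

Let $\phi(x)\in\mathbb R^{10}$ list the quadratic monomials in $x\in\mathbb R^4$. Both $h_{ij}^2$ and the constant $1=\|x_j\|^2$ are linear in $\phi(x_j)$. Also $\gamma_{ij}=1-(1-t_i)/(1-t_j)$. Hence $C_{ij}$ is a linear combination of the coordinates of
$$k_j=\Big(\phi(x_j),\ \Big[e^{\,nb_\sigma(t_j)}\big(\phi(x_j),\tfrac1{1-t_j},\tfrac1{(1-t_j)^2}\big)\Big]_{\sigma=0,1},\ e^{\,n^6t_j}\Big),$$
with coefficients depending only on the seed of $i$. There are $10+2\cdot12+1=35$ coordinates. Let $q_i$ consist of the negated coefficients, so that $\langle q_i,k_j\rangle=-C_{ij}$.

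With probability $1-O(1/n)$, distinct times differ by at least $n^{-3}$, and all $1-t_i\ge n^{-2}$. Two gap costs in one row then differ by at least $n^{-5}$. If one of two costs in a row is a hash cost, it has density at most $K\le n$ given everything except its own $x_j$. A union bound over triples therefore shows that, with probability $1-O(1/n)$, any two costs in a row differ by at least $n^{-5}$. Their squares differ by at least $n^{-10}$.

On these events, there are three cases.

1. If $t_j<t_i$, then $I_{ij}=1$ for near $j$ and $I_{ij}\le e^{-n}$ for far $j$. Thus $C_{ij}=c_{ij}^2+O(e^{-n})<1.7$.
2. If $j=i$, then $C_{ii}=u_{ii}^2+2\in[2,4]$.
3. If $t_j>t_i$, then $I_{ij}\le e^{n^2}$, so $C_{ij}\ge2e^{n^3}-2e^{n^2}$.

The earliest node therefore selects itself, and every other node selects its parent in the seed tree, with margin at least $n^{-10}/2$.

In the first two cases, all 35 summands of the inner product are $O(1)$. In the third, the last summand dominates the others, which are $O(n^4e^{n^2})$. This proves the claim about perturbations. ∎

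The *ideal tree* is defined like the seed tree, with the $h_{ij}$ replaced by independent variables with distribution function $H$.

**Lemma B.2.** *The law of the ideal tree is within total variation distance $\tilde O(n^{-1/14})$ of $\mathsf U_n$.*

*Proof.* Number the nodes by time, and let $J_r$ be the parent of node $r+1$. The sorting permutation is uniform and independent of $(J_r)_r$. It thus suffices to compare the law of $(J_r)_r$ with $\bigotimes_r\pi_r$.

Let $\mathcal F_r$ be generated by $t_1,\dots,t_r,J_1,\dots,J_{r-1}$, and put $P_r(j)=\Pr[J_r=j\mid\mathcal F_r]$. Call the history *typical* if the first two bounds of (5) hold at step $r$ and
$$\Pr[t_{r+1}-t_r>L/n\mid\mathcal F_r]\le n^{-10}.$$
By Markov's inequality, atypical histories have negligible probability.

Fix a typical history and $j<r$. At an additive cost of $O(n^{-10})$, we may restrict to $t_{r+1}-t_r\le L/n$. By (2), node $r$ is then near node $r+1$, and every node that is not recent is far. Let $\rho_j$ indicate that $j$ is recent.

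Let $\psi(t)$ be the probability, over the offset, that $j$ is far when $t_{r+1}=t$. This is the probability that $t/w-(1+v)/2\ge\lfloor t_j/w\rfloor+1$, so $\psi$ is $(2/w)$-Lipschitz. If $j$ is not recent, then $\psi=1$ on $[t_r,1]$. Writing $\psi_0=\psi(t_r)$, we obtain
$$\psi(t_{r+1})=\psi_0+O(\rho_jL/m).\tag{6}$$

*The case $B_{r+1}=0$.* Among near nodes, node $r$ has the smallest cost, namely $\gamma=\gamma_{r+1,r}$. Thus $j$ can win only if it is far. If there are $f$ far nodes, it then wins with probability
$$A_f(\gamma)=\int_0^\gamma H'(s)(1-H(s))^{f-1}\,ds .$$
This decreases in $f$, and $\max(1,r-a_r)\le f\le r$. Given $\mathcal F_r$, we have $\Pr[\gamma>s]=(1-s)^{n-r}$. For fixed $f$ and $N=f+n-r$, (3) yields
$$\frac1{N+1}\le\mathbb E[A_f(\gamma)\mid\mathcal F_r]=\int_0^1H'(s)(1-H(s))^{f-1}(1-s)^{n-r}\,ds\le\frac1N .$$
For both extreme values of $f$, this is $(1+O(m/n))/n$. We have $m/n\le1/K$, and the bit is zero with conditional probability at least $1-1/K$. By (6), this case contributes
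$$\frac1n\Big(\psi_0+\tilde O\Big(\frac{\rho_j}m+\frac1K\Big)\Big)\tag{7}$$
to $P_r(j)$.

*The case $B_{r+1}=1$.* This has conditional probability $t_{r+1}/K$, where $nt_{r+1}=r(1+O(L/\sqrt r))$. A far node can win only if its hash is the smallest of all $r$ hashes. The event that $j$ is far and wins therefore contributes $\tilde O(1/(nK))$.

Suppose that $j$ is one of $a\le3m$ near nodes, and let $f=r-a$. Then $j$ wins with probability
$$\beta=\int_0^{4/\pi}H'(s)(1-H(s))^{a-1}(1-H(s/K))^f\,ds .$$
Concavity gives $H(s/K)\ge H(s)/K$, so $\beta\le\int_0^K(1-u/K)^{r-1}du=K/r$. Conversely, (3) and $1-s/K\ge(1-s)^{1/K}$ give
$$\beta\ge\int_0^1(1-s)^{a+f/K}\,ds\ge\frac K{r+K(a+1)} .$$
Put $\eta_r=1/m+\min(1,Km/r)$. Since $Km\ge\sqrt n$, we have $r^{-1/2}\le\eta_r$. Hence $(t_{r+1}/K)\beta=(1+\tilde O(\eta_r))/n$. By (6), the whole case contributes
$$\frac1n\Big(1-\psi_0+\tilde O\Big(\rho_j\eta_r+\frac1K\Big)\Big).\tag{8}$$

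*Summing the errors.* Adding (7) and (8) gives
$$|nP_r(j)-1|=\tilde O(\rho_j\eta_r+1/K)\qquad(j<r).$$
Summing over $j<r$ gives $|P_r(r)-\pi_r(r)|=\tilde O(m/n+1/K)=\tilde O(1/K)$. Consequently,
$$\chi^2(P_r\|\pi_r)=\sum_{j\le r}\frac{(P_r(j)-\pi_r(j))^2}{\pi_r(j)}=\tilde O\Big(\frac mn\eta_r^2+\frac{n}{K^2(n-r+1)}\Big).$$
For an atypical history, the left side is at most $n$. Moreover, $\sum_r\eta_r^2=O(n/m^2+Km)$. The chain rule, convexity of relative entropy, and $\mathrm{KL}\le\chi^2$ now give
$$\mathrm{KL}\Big(\operatorname{Law}((J_r)_r)\,\Big\|\,\bigotimes_r\pi_r\Big)\le\sum_r\mathbb E\chi^2(P_r\|\pi_r)=\tilde O\Big(\frac1m+\frac{Km^2}n+\frac n{K^2}\Big)=\tilde O(n^{-1/7}).$$
Pinsker's inequality completes the proof. ∎

We next remove the independence assumption on the hashes. Consider at most $n$ deterministic *rows*. Row $i$ has a nonempty candidate set $S_i\subseteq[n]$, weights $\lambda_{ij}\in[1,n]$, and a threshold $\gamma_i\in(0,\infty]$. Its *outcome* is the candidate minimizing $h_{ij}/\lambda_{ij}$ if this minimum is below $\gamma_i$, and $0$ otherwise. Put
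$$\Lambda_i=\sum_{j\in S_i}\lambda_{ij},\qquad\tau_i=\min(\gamma_i,1/\Lambda_i).$$

**Lemma B.3.** *Suppose that the rows are divided into* plain *rows, which have unit weights and $\tau_i\le2L/n$, and* weighted *rows, which have $\gamma_i=\infty$ and satisfy*
$$\sum_{i\text{ weighted}}\Lambda_i^{-2}\sum_{j\in S_i}\lambda_{ij}^2\le n^{-1/7}.\tag{9}$$
*Then the joint law of the outcomes for $h_{ij}=h(y_i,x_j)$ is within total variation distance $\tilde O(n^{-1/28})$ of their joint law for independent hashes.*

*Proof.* In both models, the hashes within one row are independent with distribution function $H$. By (3), their weighted minimum exceeds $L/\Lambda_i$ with probability at most $e^{-\pi L/4}$. We may thus replace every threshold above $L/\Lambda_i$ by $\infty$, at negligible cost and without changing $\tau_i$. Every finite threshold now satisfies $\gamma_i\le L\tau_i$.

Let $X=(x_1,\dots,x_n)$. Given $X$, the rows are independent. Let $F_{ij}(X)$ be the conditional probability of outcome $j$ in row $i$, and put
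$$p_{ij}=\mathbb EF_{ij},\qquad D_{ij}=F_{ij}-p_{ij}.$$
The law for independent hashes is $Q=\bigotimes_i(p_{ij})_j$. We omit the index $i$ when discussing a single row. A candidate $j$ wins if its weighted hash is the only one below $\tau/2$. By (3),
$$p_j\ge\frac\pi4\cdot\frac{\lambda_j\tau}2\cdot\Big(1-\frac{\Lambda\tau}2\Big)\ge\frac{\lambda_j\tau}6 .\tag{10}$$

*Step 1: a martingale for each candidate.* Fix $j\in S$, and let $s=L\tau$ and $\xi_{jl}=\xi(x_j,x_l)$. Let $F_j^*$ be the probability, given $X$, that $j$ wins and $h_j\le\lambda_js$. If $\gamma<\infty$, then $F_j^*=F_j$. Otherwise, $F_j-F_j^*\in[0,1]$ has negligible mean, and $\tau=1/\Lambda\ge n^{-2}$.

By rotation invariance, $\mathbb E[F_j^*\mid x_j]$ is constant. Reveal $x_j$ first and then the other $x_l$, $l\in S$, one at a time. This writes $M_j=F_j^*-\mathbb EF_j^*$ as a sum of martingale differences $\delta_l$, $l\ne j$.

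Deleting candidate $l$ turns $F_j^*$ into a function that does not depend on $x_l$. By (4), it increases $F_j^*$ by an amount between $0$ and
$$\Pr_y[h_j\le\lambda_js,\ h_l\le\lambda_ls]\le\lambda_j\lambda_ls^2\sqrt{\xi_{jl}} .$$
Thus $\delta_l$ is the difference of two nonnegative conditional expectations of this increase. Using $\mathbb E\xi=2$ and $\xi\ge1$, we get
$$\delta_l^2\le2\lambda_j^2\lambda_l^2s^4\xi_{jl},\qquad\mathbb E[\delta_l^2\mid\text{past}]\le4\lambda_j^2\lambda_l^2s^4 .\tag{11}$$

For a weighted row, this gives $\mathbb ED_j^2\le8\lambda_j^2s^4\sum_l\lambda_l^2$, up to a negligible term. By (10) and $\tau=1/\Lambda$,
$$\mathbb E\sum_{j\in S}\frac{D_j^2}{p_j}=\tilde O\Big(\Lambda^{-2}\sum_l\lambda_l^2\Big).\tag{12}$$

For plain rows, we need a uniform bound. Apply (C2) with $p=1.49$, conditionally on $x_j$, and take a union bound over $j$. With probability $1-O(n^{2-7p/5})\ge1-O(n^{-1/12})$,
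$$\sum_{l\ne j}\xi_{jl}\le n^{7/5}\qquad\text{for all }j\in[n].$$
On this event, (11) bounds the quantity $V$ in (C1) by $6s^4n^{7/5}$. Apply (C1) with $a=Ls^2n^{7/10}$, and apply Markov's inequality to $F_j-F_j^*$. With probability $1-O(n^{-1/12})$, the events
$$\mathcal G_i=\Big\{\max_{j\in S_i}|D_{ij}|\le2L^3\tau_i^2n^{7/10}\Big\}$$
then hold for all plain rows simultaneously.

*Step 2: the outcome $0$.* Consider a plain row with $\gamma<\infty$. Let $f=|S|$ and $\alpha=H(\gamma)$. We have $\alpha\le L\tau\le1/2$ and $p_0=(1-\alpha)^f$. For independent uniform $y,y'$, put
$$\alpha_2=\Pr_x[h(y,x)\le\gamma,\ h(y',x)\le\gamma].$$
Then $\mathbb E\alpha_2=\alpha^2$, and (4) gives $\mathbb E\alpha_2^2\le2\gamma^4$. Furthermore,
$$\mathbb EF_0^2=\mathbb E(1-2\alpha+\alpha_2)^f .$$
The base of this power lies in $[0,1-\alpha]$ and has mean $(1-\alpha)^2$. Taylor's formula at the mean therefore gives $\mathbb ED_0^2\le f^2(1-\alpha)^{f-2}\gamma^4$. By (10), $1-p_0\ge f\tau/6$. Since $f\tau\le1$,
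$$\frac{\mathbb ED_0^2}{p_0(1-p_0)}\le24L^4f\tau^3=\tilde O(n^{-2}).\tag{13}$$

*Step 3: a second moment.* Define
$$Y(X)=\sum_{i\text{ weighted}}\ \sum_{j\in S_i}\frac{D_{ij}^2}{p_{ij}}+\sum_{i\text{ plain},\ \gamma_i<\infty}\frac{D_{i0}^2}{p_{i0}(1-p_{i0})}.$$
By (9), (12), and (13), $\mathbb EY=\tilde O(n^{-1/7})$. Let $\mathcal G$ be the event that $Y\le n^{-1/14}$ and all $\mathcal G_i$ hold. Then $\Pr[\mathcal G^c]=\tilde O(n^{-1/14})$.

Let $P'$ be the joint law of the outcomes conditioned on $\mathcal G$, and let $X'$ be an independent copy of $X$. Expanding the square gives
$$1+\chi^2(P'\|Q)=\Pr[\mathcal G]^{-2}\ \mathbb E\Big[\mathbf 1_{X,X'\in\mathcal G}\prod_i(1+R_i)\Big],\qquad R_i=\sum_{j:\,p_{ij}>0}\frac{D_{ij}(X)D_{ij}(X')}{p_{ij}} .\tag{14}$$
Each factor $1+R_i=\sum_jF_{ij}(X)F_{ij}(X')/p_{ij}$ is nonnegative.

In a plain row with $f$ candidates, all candidates have the same probability $p=(1-p_0)/f$. The numbers $\tilde D_j=D_j+D_0/f$, $j\in S$, sum to zero, and
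$$R_i=\tilde R_i+\frac{D_0(X)D_0(X')}{p_0(1-p_0)},\qquad\tilde R_i=\frac1p\sum_{j\in S}\tilde D_j(X)\tilde D_j(X').$$
The term involving $D_0$ is absent if $\gamma=\infty$. For $X,X'\in\mathcal G$, the Cauchy–Schwarz inequality gives
$$\sum_iR_i\le n^{-1/14}+\sum_{i\text{ plain}}\tilde R_i.\tag{15}$$

For $X,X'\in\mathcal G_i$ and any $j,l\in S_i$, (10) yields
$$|\tilde D_j(X)\tilde D_l(X')|/p=\tilde O(\tau^3n^{7/5})=\tilde O(n^{-8/5}).$$
Permuting the entries of $X'$ indexed by $S_i$ preserves the law of $X'$ and the event $\mathcal G_i$, and it permutes the numbers $\tilde D_j(X')$. Under a uniform such permutation, $\tilde R_i$ has mean zero. Hence (C3) gives
$$\mathbb E\exp\big(n\,\mathbf 1_{X,X'\in\mathcal G_i}\,\tilde R_i\big)\le\exp\big(\tilde O(n^{3-16/5})\big)=\exp\big(\tilde O(n^{-1/5})\big).$$
There are at most $n$ plain rows. By Hölder's inequality, the same bound holds for
$$\mathbb E\exp\Big(\sum_{i\text{ plain}}\mathbf 1_{X,X'\in\mathcal G_i}\,\tilde R_i\Big).$$
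Combining this with (14), (15), and $1+R_i\le e^{R_i}$ gives $\chi^2(P'\|Q)=\tilde O(n^{-1/14})$. The required distance is at most $\Pr[\mathcal G^c]+\frac12\sqrt{\chi^2(P'\|Q)}=\tilde O(n^{-1/28})$. ∎

The three lemmas combine to give the main theorem.

**Theorem 4.1 (restated).** *There is a law $\nu_n$ on $\mathbb R^{35}\times\mathbb R^{35}$ for which argmax decoding of $n$ independent samples is within total variation distance $O(n^{-1/30})$ of $\mathsf U_n$.*

*Proof.* Let $\nu_n$ be the image of the seed distribution under the map of Lemma B.1. By Lemmas B.1 and B.2, it remains to compare the seed tree with the ideal tree.

Condition on all times, offsets, and bits, number the nodes by time, and assume (5). The vectors $x_j,y_i$ remain independent and uniform. We express the choice of node $r+1$ as a row in the sense of Lemma B.3.

If $B_{r+1}=0$, its candidates are the far nodes, with unit weights, and its threshold is $\gamma_{r+1,r}$. Outcome $0$ means that its parent is $r$. If there are no far nodes, the choice is deterministic and we omit the row. When $t_r\le1/2$, the threshold is at most $2L/n$. When $t_r>1/2$, (5) gives at least $r-3m\ge n/4$ far nodes. In either case, the row is plain.

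If $B_{r+1}=1$, we declare the row weighted. Its candidates are all $r$ earlier nodes, with weight $K$ if near and $1$ if far, and its threshold is infinite. It contributes at most $(3mK^2+r)/r^2$ to (9). Given times satisfying (5), we have $\Pr[B_{r+1}=1]=O(Lr/(nK))$. The left side of (9) therefore has conditional expectation
$$\tilde O\Big(\sum_{r<n}\Big(\frac{mK}{nr}+\frac1{nK}\Big)\Big)=\tilde O(n^{-2/7}).$$
By Markov's inequality, (9) holds with probability $1-\tilde O(n^{-1/7})$.

Applying Lemma B.3 and averaging over the conditioning shows that the seed tree and the ideal tree are within distance $\tilde O(n^{-1/28})$. The total error is
$$O(1/n)+\tilde O(n^{-1/14})+\tilde O(n^{-1/28})=O(n^{-1/30}).\qquad∎$$

### B.2 Necessity of dependence

*Proof of Theorem 5.1.* A union bound over the $2^b$ functions reduces the first claim to $b=0$. Let $G$ be the output and $\mathcal S=\mathcal S_{n,\Delta}$. Independently choose a uniform subset $A\subseteq[n]$, and let $I$ be the set of isolated nodes of $G[A]$. Put $\alpha=2^{-2-\Delta}$.

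A fixed $G\in\mathcal S$ has average degree at most $\Delta$. Jensen's inequality gives $\mathbb E|I|=\sum_i2^{-1-\deg(i)}\ge2\alpha n$, so $|I|\ge\alpha n$ with probability at least $\alpha$. Therefore
$$\Pr[G\in\mathcal S]\le\alpha^{-1}\Pr[G\in\mathcal S,\ |I|\ge\alpha n].$$
Also, $N=n-|A|\ge n/4$ except with probability $e^{-n/8}$.

Condition on $A$, on the latents in $A$, and on $G[A]$, with $|I|\ge\alpha n$ and $N\ge n/4$. The neighborhoods in $I$ of the remaining $N$ nodes are i.i.d. Set
$$\delta=\tfrac\alpha2e^{-4\Delta/\alpha},\qquad D=\Delta/\delta,$$
and replace each such neighborhood of size greater than $D$ by the empty set. Let $Y$ be the total size of the resulting sets, and let $U$ count the nodes of $I$ that they do not cover. If $G\in\mathcal S$, then every uncovered node has a neighbor of degree greater than $D$. Hence
$$Y\le\Delta n\qquad\text{and}\qquad U\le\sum_{i:\ \deg(i)>D}\deg(i)\le\delta n .$$

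If $\mathbb EY\ge2\Delta n$, Hoeffding's inequality bounds the probability of the first inequality by $e^{-2\Delta^2n/D^2}$. Otherwise, let $\mu_i$ be the probability that one truncated set contains $i\in I$. The average of the $\mu_i$ is at most $2\Delta/(\alpha N)$. For large $n$, Jensen's inequality gives
$$\mathbb EU=\sum_{i\in I}(1-\mu_i)^N\ge\alpha n\,e^{-4\Delta/\alpha}=2\delta n .$$
Changing one set changes $U$ by at most $D$, so McDiarmid's inequality gives $\Pr[U\le\delta n]\le e^{-2\delta^2n/D^2}$. This proves the first claim.

For the second claim, recall that in a uniform tree, $\deg(i)-1$ counts the occurrences of $i$ in its uniform Prüfer word. Thus $\sum_i\deg(i)^2\le4n+2P$, where $P$ counts pairs of positions carrying equal letters. This is a sum of pairwise independent indicators with $\mathbb EP\le n/2$. By Chebyshev's inequality, the tree lies in $\mathcal S_{n,6}$ with probability $1-O(1/n)$. Exact reconstruction therefore has probability at most $O(1/n)+2^be^{-cn}$. ∎

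*Proof of Theorem 5.2.* Let $p$ be the probability of a full binary output, and put $r=\lfloor n/20\rfloor$. Let $\mathcal E$ be the event that the output is full binary and its last $r$ nodes are leaves with distinct parents.

A full binary tree has $(n+1)/2$ leaves, and choosing a leaf excludes at most two leaves from later choices. Since the output is exchangeable,
$$\Pr[\mathcal E]\ge p\Big(\frac{n/2-2r}n\Big)^r\ge p\,(2/5)^r .$$

Now condition on the first $n-r$ latents and decode them alone. On $\mathcal E$, the result is the original tree with its last $r$ leaves removed. The set $C$ of nodes with exactly one child then has size $r$, and it is determined by the conditioning.

Each of the last $r$ nodes has a highest-scoring key among the first $n-r$ nodes, where we break ties by index. These choices are conditionally i.i.d., say with law $\mu$. On $\mathcal E$, they form a permutation of $C$. By the AM–GM inequality, this has conditional probability at most
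$$r!\prod_{j\in C}\mu(j)\le\frac{r!}{r^r}\le e\sqrt r\,e^{-r}.$$
Hence $p\le e\sqrt r\,\big(5/(2e)\big)^r$, which is exponentially small because $5<2e$. ∎
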